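# Structure-free Certified Robustness to Phrase Substitutions with Worst-Case Optimal Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

SAFER (Ye et al., 2020) certifies black-box text classifiers against word substitutions, using noise that is itself made of synonym substitutions. We show that such certificates exist for every symmetric table of *phrase* substitutions, whose rules may overlap, depend on nearby words and change the length of the text. Let phrases have at most $k$ words from a vocabulary of size $v$, and let the attacker make $R$ rewrites in $T$ parallel rounds. We construct noise consisting of $O(k\log v\cdot R^{3/2}T^{1/2}/q^2)$ rounds of rewrites from the table, under which no attack moves a smoothed score by more than $q$. The bound does not depend on the length of the text. For $k\ge2$, $q\le1/2$ and sufficiently large $v$ and $R/q$, it is optimal in all five parameters in the worst case over tables. For constant $q$ and $R$ at least a constant multiple of $\log(2Q)$, no black-box defense with $Q$ adaptive queries improves on it by more than a factor $O(\log^2(2Q))$ in the worst case. Our sampler takes time linear in the text length but exponential in a polynomial of $R$. For $T=R$, no polynomial-time sampler exists in general unless the polynomial hierarchy collapses.

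## 1 Introduction

Text classifiers can be misled by edits that leave the meaning intact. Many such edits are not replacements of one word by another. An attacker may turn "a lot of" into "many", contract "what is" to "what's", or use a synonym that is valid only next to certain words. Tables of such rules are readily available (Ganitkevitch et al., 2013) and give effective attacks (Ribeiro et al., 2018).

Ye, Gong and Liu (2020) introduced SAFER, a randomized smoothing method for word substitutions, and left other attacks on text to future work. Their method is *structure-free*: it only queries the model. Its noise also moves each word only within the synonym network, so the model is evaluated on paraphrases of the input. Their analysis treats each position separately. A phrase table has no fixed positions, because rules overlap and one rewrite can enable or disable another. Mapping each text to a representative of its equivalence class does not help. The representative may be arbitrarily many rewrites away, and equivalence is undecidable in general (Post, 1947).

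Existing certificates for richer attacks give up one of these two properties. Bound propagation and related methods handle word substitutions (Jia et al., 2019; Bouri et al., 2026), programmable string transformations (Zhang et al., 2021) and edit distance (Abad Rocamora et al., 2025), but they require particular architectures. Smoothing by masking, deletion, permutation or embedding noise (Zeng et al., 2023; Huang et al., 2023, 2024; Zhang et al., 2024) evaluates the model on inputs that are not paraphrases. Moreover, a certificate against arbitrary edits forces the prediction to ignore an inserted "not". We know of no earlier structure-free certificate for general phrase tables whose noise stays within a bounded number of rounds of paraphrasing.

In this paper we construct one, and we determine how much paraphrasing is needed in the worst case. Against $R$ simultaneous substitutions, order $\sqrt R$ rounds suffice for word tables. For phrase tables the answer is order $R^{3/2}$, and it rises to $R^2$ if the attacker may rewrite its own output. The lower bound holds for one fixed table with two-word phrases. Up to logarithmic factors, it applies to every black-box certified defense, whether or not it uses smoothing. The paper is theoretical and reports no experiments.

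Several of our tools are known. Random cutting follows the shifting technique of Hochbaum and Maass (1985). Our block noise is a variant of the exponential mechanism (McSherry and Talwar, 2007), which Wang et al. (2021) applied to word substitutions. Raising a bump function to a logarithmic power is a device from Lipschitz extension (Johnson et al., 1986). Adding Hellinger distances in squares is familiar from parallel repetition (Barak et al., 2008). Stable distributions of bounded radius resemble Yu's (2000) property A, to which expanders are a standard obstruction. What is new is the guarantee for all phrase tables and the table that shows it to be sharp.

## 2 Adversarial Phrase Substitution

A *text* is a nonempty string over a vocabulary of size $v\ge2$. A classifier $f$ maps texts to a label set $\mathcal Y\supseteq\{0,1\}$. A *phrase table* $\mathcal T$ is a set of rules $u\leftrightarrow u'$ with $1\le|u|,|u'|\le k$, each usable in both directions. Word substitution is the case $k=1$. A local context condition is expressed by including the context on both sides of a rule. Insertions and deletions are expressed by including a neighboring word.

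A *rewrite* replaces one occurrence of one side of a rule by the other side. A *round* performs any number of rewrites on disjoint occurrences. A *derivation* is a sequence of rounds. For integers $1\le T\le R$, the attacker chooses from

$$S_X=\{X' : X' \text{ is derivable from } X \text{ with at most } R \text{ rewrites in at most } T \text{ rounds}\}.$$

The threat model of Ye et al. has $k=T=1$. Taking $T=R$ allows any sequence of $R$ rewrites.

Let $B_D(X)$ be the set of texts derivable from $X$ in at most $D$ rounds. For a word table, this says that each word moves at most $D$ hops in the synonym network. Meaning drifts along chains of synonyms, so a defender wants $D$ to be small.

**Certified Robustness.** A classifier is robust at $X$ with label $y$ if it outputs $y$ on all of $S_X$. We want to turn any $f$ that is reliable on $B_D(X)$ into a classifier whose robustness at $X$ can be verified with a few queries.

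## 3 Certifying Smoothed Classifiers

Given a family $\Pi=(\Pi_X)$ of distributions on texts, define the soft score and the smoothed classifier by

$$g^{\rm RS}(X,c)=\Pr_{Z\sim\Pi_X}[f(Z)=c],\qquad f^{\rm RS}(X)=\arg\max_c g^{\rm RS}(X,c).$$

The family has *depth* $D$ if each $\Pi_X$ is supported on $B_D(X)$. It is *$q$-stable* if $\mathrm{TV}(\Pi_X,\Pi_{X'})\le q$ whenever $X'\in S_X$, where TV is total variation distance. Logarithms are natural.

Our family has parameters $p,s,D,N$. Give a derivation with $t$ rounds and $r$ rewrites the cost $t/D+r/N$. Let $d(w,z)$ be the least cost of a derivation from $w$ to $z$, or $\infty$ if there is none. Then $d$ is symmetric and satisfies the triangle inequality. A sample from $\Pi_X$ is drawn in two steps.

1. Cut each gap between consecutive words of $X$ independently with probability $p$. This divides $X$ into blocks.
2. Independently replace each block $w$ by a text $z$ drawn from
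$$K_w(z)\ \propto\ (2v)^{-|z|}\,\big(1-d(w,z)\big)_+^{2s},\tag{1}$$
and concatenate the results.

Every $z$ in the support of $K_w$ is reached in fewer than $D$ rounds and fewer than $N$ rewrites. Different blocks can be rewritten in parallel, so the family has depth $D$.

### 3.1 Certified Robustness

Proofs are in Appendix A.

**Theorem 1 (Certified Bounds for Every Phrase Table).** *Let $\mathcal T$ be any phrase table, $1\le T\le R$ and $0<q\le1/2$. Set*

$$p=\frac q{2kR},\qquad s=\frac{2\log(2v)}p,\qquad D=\frac{40\,k\log(2v)\,R^{3/2}T^{1/2}}{q^2},\qquad N=D\sqrt{R/T}.$$

*Then $\Pi$ has depth $D$ and is $q$-stable. In particular, for every classifier $f$, every label $c$ and every text $X$ of any length,*

$$|g^{\rm RS}(X',c)-g^{\rm RS}(X,c)|\le q\qquad\text{for all }X'\in S_X.$$

*A sample from $\Pi_X$ is derived from $X$ with at most $N+20R\log(2v)|X|/q$ rewrites in expectation.*

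The exponent $3/2$ has two sources. Blocks need length about $kR$ so that the cuts miss the attack, and hiding one round inside such a block takes depth about $kR\log v$. The attacker can also touch $R$ different blocks. These effects add in squares, which costs a further factor $\sqrt R$.

The margin criterion of Ye et al. now carries over.

**Proposition 1.** *If $\Pi$ is $q$-stable and*

$$\Delta_X=g^{\rm RS}(X,y)-\max_{c\ne y}g^{\rm RS}(X,c)-2q>0,$$

*then $f^{\rm RS}=y$ on $S_X$. If $\Pi$ has depth $D$ and $q<1/2$, this holds whenever $f=y$ on $B_D(X)$.*

**Certifying from Samples.** The margin can be estimated by Monte Carlo sampling. To compare smoothing with other methods, we use a general definition. A *$Q$-query defense with tolerance $D$* is a randomized algorithm that receives $X$, makes at most $Q$ adaptive queries to $f$ on arbitrary texts, and outputs a label or abstains. It must satisfy two conditions.

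- *Soundness.* For every $f$ there is a classifier $\hat f$ such that, whenever the algorithm outputs $y$ on $X$ with probability above $1/3$, we have $\hat f=y$ on $S_X$.
- *Completeness.* If $f=y$ on $B_D(X)$, the algorithm outputs $y$ on $X$ with probability at least $2/3$.

Theorem 1 with $q=1/4$ gives a 4-query defense with $\hat f=f^{\rm RS}$. Draw four samples from $\Pi_X$, and output $y$ if all four have label $y$. If this happens with probability above $1/3>(3/4)^4$, then $g^{\rm RS}(X,y)>3/4$, and so $\Delta_X>0$.

**Tightness.** The next theorem shows that both the depth and the number of rewrites per word in Theorem 1 are optimal in the worst case. Write $\mathrm{rw}(X,Z)$ for the least number of rewrites in a derivation from $X$ to $Z$, or $\infty$ if there is none.

**Theorem 2 (Tightness).** *There are universal constants $c_0,C_0>0$ with the following property. For every $k\ge2$ and $v\ge C_0$ there is a length-preserving phrase table such that, for all $1\le T\le R$:*

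*(a) If $q\le1/2$ and $R/q\ge C_0$, every $q$-stable family of depth $D$ satisfies*
$$D\ge c_0\,k\log v\cdot R^{3/2}T^{1/2}/q^2.$$

*(b) If $Q\ge1$ and $R\ge C_0\log(2Q)$, every $Q$-query defense with tolerance $D$ satisfies*
$$D\ge c_0\,k\log v\cdot R^{3/2}T^{1/2}/\log^2(2Q).$$

*(c) If $q\le10^{-3}$, then for every $q$-stable family there are arbitrarily long texts $X$ with*
$$\mathbb E_{Z\sim\Pi_X}\mathrm{rw}(X,Z)\ge c_0\,R\log v\cdot|X|/q.$$

The hard texts consist of many registers, each storing a vertex of an expander in about $R$ digits. A register can move to a neighboring vertex in two rounds, at the price of about $R$ rewrites. Between moves, a token must walk along a track of length about $\sqrt{RT}$, which is slow but cheap. The attacker divides its budget between advancing many tokens and updating a few registers. To hide this, the defender has to take about $kR\log v$ expander steps and wait for the token at each one.

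### 3.2 Algorithm

To sample from $K_w$, enumerate the derivations from $w$ that have fewer than $N$ rewrites and no empty rounds. There are $(|w|+kN+|\mathcal T|)^{O(N)}$ of them, and block lengths have geometric tails. The expected number of arithmetic operations for one sample is therefore

$$|X|\cdot\exp\big(\mathrm{poly}(k,\log v,R,1/q)\big).$$

Superpolynomial dependence on $R$ is unavoidable in general, even with unlimited depth.

**Proposition 2.** *There is a fixed phrase table for which the following holds unless the polynomial hierarchy collapses. No algorithm, given $X$ and $R$, samples in time $\mathrm{poly}(|X|,R)$ from a family that is $1/2$-stable for $T=R$ and outputs only texts derivable from $X$.*

**Using a Language Model.** The factor $(2v)^{-|z|}$ in (1) may be replaced by any positive probability distribution $\pi$ on texts, such as a language model. Let $h\ge1$, and replace $\log(2v)$ by $h$ in the parameters. The same proof gives the bounds of Theorem 1 at every $X$ whose substrings $w$ all satisfy $\pi(w)\ge e^{-h|w|}$. Nothing is assumed about the likelihood of the attacked text.

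## 4 Comparison with Word Substitution

Ye et al. mainly study an attacker who rewrites the whole text at once. We call the case $T=1$ with unlimited $R$ the *full attack*.

**Proposition 3.**

*(a) Every word table has a $q$-stable family of depth $3\log(2v)\sqrt{RT}/q$, and a $0$-stable family of depth $v-1$.*

*(b) Every phrase table has a family of depth $6L\log(2v)$ that is $1/2$-stable under the full attack on texts of length at most $L$. For the table of Theorem 2 and $L\ge C_0k$, every such family has depth at least $c_0L\log v$.*

So a fixed word table can be defended against the full attack at a depth independent of the length, whereas a fixed phrase table may require linear depth. Table 1 collects the bounds.

| Attack | Word tables | Phrase tables |
|---|---|---|
| $R$ simultaneous rewrites | $O(\sqrt R\log v)$ | $\Theta(kR^{3/2}\log v)$ |
| $R$ successive rewrites | $O(R\log v)$ | $\Theta(kR^2\log v)$ |
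| Full attack, length $\le L$ | $O(\min\{v,\sqrt L\log v\})$ | $\Theta(L\log v)$ |

*Table 1: Depth needed for $1/2$-stability in the worst case over tables. The lower bounds assume $k\ge2$ and sufficiently large $v$, $R$ and $L/k$.*

## 5 Conclusion

Every symmetric phrase table admits a structure-free certificate whose noise is a paraphrase of bounded depth, at every text length. In the worst case, and in the parameter range of Theorem 2, the necessary and sufficient depth is $\Theta(k\log v\cdot R^{3/2}T^{1/2}/q^2)$.

The general sampler is too slow for deployment, and the hard table encodes arithmetic rather than natural language. It remains open which properties of real paraphrase tables permit smaller depth and fast sampling.

## A Appendix

We write $a\gtrsim b$ if $a$ is at least a universal positive constant times $b$. For distributions $P,P'$, let $\mathrm{BC}(P,P')=\sum_z\sqrt{P(z)P'(z)}$. We use three standard facts: $\mathrm{TV}=1-\sum_z\min(P(z),P'(z))$; $\mathrm{TV}^2\le1-\mathrm{BC}^2$; and BC is multiplicative over products. The last two give

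$$\mathrm{TV}\Big(\bigotimes_jP_j,\bigotimes_jP'_j\Big)^2\le\sum_j\big(1-\mathrm{BC}(P_j,P_j')^2\big).\tag{2}$$

### A.1 Proof of Proposition 1

For $X'\in S_X$ and $c\ne y$, stability gives $g^{\rm RS}(X',y)-g^{\rm RS}(X',c)\ge\Delta_X$. If $\Pi$ has depth $D$ and $f=y$ on $B_D(X)$, then $\Delta_X=1-2q$. ∎

### A.2 Proof of Theorem 1

The depth bound holds by construction. The expected number of blocks is at most $1+p|X|$, and $Np=20R\log(2v)/q$. This gives the bound on the number of rewrites. For stability we need two lemmas, which are proved at the end of this subsection.

**Lemma 1.** *If $s\ge2$ and $d(w,w')<\infty$, then*
$$1-\mathrm{BC}(K_w,K_{w'})^2\le s^2\,d(w,w')^2\,(2v)^{|w|/s}.$$
*This also holds for $N=\infty$.*

**Lemma 2.** *Given a derivation from $X$ to $X'$, there are factorizations $X=\xi_1\cdots\xi_m$ and $X'=\xi'_1\cdots\xi'_m$ into nonempty pieces with the following properties. The derivation splits into separate derivations from $\xi_i$ to $\xi_i'$. If the $i$-th has $r_i$ rewrites, then $|\xi_i|,|\xi'_i|\le1+(k-1)r_i$.*

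Fix $X'\in S_X$ and apply Lemma 2 to the attack, so that $\sum_ir_i\le R$.

**Removing bad cuts.** Let $\bar\Pi_X$ and $\bar\Pi_{X'}$ be the distributions obtained when only the gaps between pieces may be cut, each with probability $p$. Each of the two texts has at most $kR$ other gaps. None of those is cut with probability at least $1-pkR=1-q/2$. Hence, pointwise,

$$\Pi_X\ge(1-q/2)\bar\Pi_X,\qquad \Pi_{X'}\ge(1-q/2)\bar\Pi_{X'}.\tag{3}$$

**Comparing blocks.** Use the same cuts for $\bar\Pi_X$ and $\bar\Pi_{X'}$. They give corresponding blocks $w_j$ and $w'_j$. Let $R_j$ be the number of attack rewrites in block $j$. These occupy at most $\min(T,R_j)$ rounds. Since $R_j\le R$ and $N=D\sqrt{R/T}$,

$$d(w_j,w'_j)\le\frac{\min(T,R_j)}D+\frac{R_j}N\le\frac{2\sqrt{TR_j}}D.$$

Put $\theta=(2v)^{1/s}=e^{p/2}$, and let $w(i)$ be the block containing $\xi_i$. Concatenating blocks cannot increase TV. By convexity of TV, Jensen's inequality, (2) and Lemma 1,

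$$\mathrm{TV}(\bar\Pi_X,\bar\Pi_{X'})^2\le\frac{4s^2T}{D^2}\,\mathbb E\sum_jR_j\theta^{|w_j|}=\frac{4s^2T}{D^2}\sum_ir_i\,\mathbb E\,\theta^{|w(i)|}.\tag{4}$$

**Bounding block lengths.** The number of pieces in $w(i)$ is stochastically at most $1+G+G'$, where $G,G'$ are independent and each takes the value $t\ge0$ with probability $p(1-p)^t$. By Lemma 2, $|w(i)|$ is then stochastically at most $G+G'+kR$. We have

$$(1-p)e^{p/2}\le\frac{1-p}{1-p/2}\le1-\frac p2,\qquad\text{so}\qquad \mathbb E\,\theta^G=\frac p{1-(1-p)\theta}\le2.$$

Thus $\mathbb E\,\theta^{|w(i)|}\le4e^{q/4}\le5$. Since $D=10s\sqrt{RT}/q$, the right side of (4) is at most $20s^2RT/D^2\le q^2/4$.

Combining this with (3) gives $\sum_Z\min(\Pi_X(Z),\Pi_{X'}(Z))\ge(1-q/2)^2\ge1-q$. ∎

**Proof of Lemma 1.** The weights $\pi(z)=(2v)^{-|z|}$ sum to one over nonempty strings. All norms below are in $L^2(\pi)$. Put

$$F=(1-d(w,\cdot))_+,\qquad F'=(1-d(w',\cdot))_+,\qquad \rho=\max(\|F^s\|,\|F'^s\|).$$

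Then $|F-F'|\le d(w,w')$. Also $\rho^2\ge\pi(w)$, because $F(w)=1$.

The coefficient $\mathrm{BC}(K_w,K_{w'})$ is the cosine of the angle $\alpha$ between $F^s$ and $F'^s$. The longer of these vectors is at distance $\rho\sin\alpha$ from the line through the other, so $\rho\sin\alpha\le\|F^s-F'^s\|$. Convexity of $t\mapsto t^{s-1}$ gives

$$|F^s-F'^s|\le s\,d(w,w')\,\frac{F^{s-1}+F'^{\,s-1}}2.$$

By Jensen's inequality, $\|F^{s-1}\|\le\|F^s\|^{1-1/s}\le\rho^{1-1/s}$, and likewise for $F'$. Therefore

$$\sin^2\alpha\le s^2d(w,w')^2\rho^{-2/s}\le s^2d(w,w')^2\pi(w)^{-1/s}.\qquad∎$$

**Proof of Lemma 2.** A rewrite destroys the at most $k-1$ gaps inside the old phrase and creates at most $k-1$ gaps inside the new one. Every other gap persists. Distinct gaps stay distinct, because phrases are nonempty.

Factor $X$ and $X'$ at the gaps that persist through the whole derivation. No rewrite crosses such a gap, so the derivation splits. Each gap inside $\xi_i$ is destroyed by one of the $r_i$ rewrites in that piece, and each gap inside $\xi'_i$ is created by one of them. ∎

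### A.3 Proof of Theorem 2

#### A.3.1 The table

Let $A_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $A_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$. Let $\sigma_1,\dots,\sigma_4$ be the maps of $\mathbb Z^2$ sending $z$ to $A_1z$, $A_1z+e_1$, $A_2z$ and $A_2z+e_2$. Let $\Sigma$ consist of these four maps and their inverses.

For every modulus $H$, the 8-regular graph that $\Sigma$ defines on $\mathbb Z_H^2$ has second eigenvalue at most $5\sqrt2$ (Gabber and Galil, 1981; see Hoory et al., 2006, Theorem 8.2). If $\phi:\mathbb Z_H^2\to\mathbb R$ vanishes on at least half of the points, subtracting its mean removes at most half of its squared norm. As $(8-5\sqrt2)/2>2/5$, every such $\phi$ satisfies

$$\sum_z\sum_{j=1}^4\big(\phi(z)-\phi(\sigma_jz)\big)^2\ge\frac25\sum_z\phi(z)^2.\tag{5}$$

Let $\Gamma\supset\Sigma$ consist of the maps $z\mapsto Az+\gamma$, with $A\in\{A_1,A_2\}$ and $\gamma\in\{0,1,2\}^2$, together with their inverses. Thus $|\Gamma|=36$.

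Fix a base $b\ge2$. A *plain digit* is a map $z\mapsto u+bz$ with $u\in\{0,\dots,b-1\}^2$. A *digit* is a composition $\eta a\eta'$ with $a$ plain and $\eta,\eta'\in\Gamma\cup\{\mathrm{id}\}$.

The alphabet has a letter $[a]$ for each digit, a *token* $[\sigma]$ for each $\sigma\in\Sigma$, a neutral token $\bullet$, a blank $\square$, and end markers $\triangleright,\triangleleft$. Its size is at most $37^2b^2+12\le1400b^2$. The rules are the following, for all $\sigma\in\Sigma$, $\eta\in\Gamma$ and digits $a,a'$ such that every letter shown exists:

$$\begin{aligned}
&\text{(R1)}&\triangleright\,\bullet&\leftrightarrow\triangleright\,[\sigma]\\
&\text{(R2)}&[\sigma]\,\square&\leftrightarrow\square\,[\sigma]\\
&\text{(R3)}&[\sigma]\,[a]&\leftrightarrow[\sigma^{-1}]\,[\sigma a]\\
&\text{(R4)}&[a]\,[a']&\leftrightarrow[a\eta^{-1}]\,[\eta a']\\
&\text{(R5)}&[a]\,\triangleleft&\leftrightarrow[a\eta^{-1}]\,\triangleleft
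\end{aligned}$$

To obtain a table for given $k$ and $v$, encode each letter by $\kappa=\lfloor k/2\rfloor$ words. Take the first word from one half of the vocabulary and the remaining words from the other half. In an encoded text, rules then match only at letter boundaries, so derivations are unchanged. Choose the largest $b$ with $1400b^2\le\lfloor v/2\rfloor^\kappa$. For $v\ge11200$ we get $b\ge2$ and

$$\log b\gtrsim k\log v.\tag{6}$$

From now on we identify letters with their encodings.

Given $M,n\ge1$, a *cell* consists, in order, of:

- the marker $\triangleright$;
- a track of $M$ letters, of which one is a token and the rest are blanks;
- digits $[a_1]\cdots[a_n]$;
- the marker $\triangleleft$.

Rules send cells to cells and never straddle two cells. The *value* of a cell is $a_1\circ\cdots\circ a_n(0)$ modulo $H=b^n$. The linear part of this composition is divisible by $b^n$, so (R5) preserves the value. So do (R1), (R2) and (R4). Rule (R3) applies $\sigma$ to it.

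For $z\in\mathbb Z_H^2$, the *hub* $C(z)$ is the cell with track $\bullet\,\square^{M-1}$ whose digits are plain and give the base-$b$ expansion of $z$, least significant digit first. Its value is $z$.

#### A.3.2 Three lemmas

**Lemma 3.** *For all $z$ and $j$ there is a derivation from $C(z)$ to $C(\sigma_jz)$ with $2M+2$ rounds. The two middle rounds contain $n+1$ rewrites in total, and every other round contains one.*

**Lemma 4.** *The cells derivable from a given cell in at most $t$ rounds have at most $9^{1+t/(2M)}$ different values.*

**Lemma 5.** *Let $\ell\ge2$, $n\ge8$ and $m,T\ge1$ be integers. Suppose that*
$$R\ge2m(T+n/\ell^2),\qquad D\le\tfrac13n\ell T\log b.$$
*For each text $X$, let $P_X$ and $P'_X$ be nonnegative measures on texts of total mass at most $Q$, with $P'_X$ supported on $B_D(X)$. Then there are $X$ and $X'\in S_X$, each of $\kappa m(\ell T+n+1)$ words, such that*
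$$\sum_Z\min\big(P_X(Z),P'_{X'}(Z)\big)\le2Q\exp\Big(-\frac m{3000\,\ell^2}\Big).$$

**Proof of Lemma 3.** In the first $M$ rounds, turn the token into $[\sigma_j]$ and move it to the right end of the track.

Write $\sigma_j(x)=Ax+\gamma_0$ and $a_i(x)=u_i+bx$. Define new digits and carries by

$$Au_i+\gamma_{i-1}=u'_i+b\gamma_i,\qquad u_i'\in\{0,\dots,b-1\}^2.$$

By induction, the entries on the left lie in $[0,3b-1]$ and $\gamma_i\in\{0,1,2\}^2$. So the maps $\eta_i(x)=Ax+\gamma_i$ belong to $\Gamma$, and $\eta_0=\sigma_j$.

Number the adjacent pairs of letters from $0$ (the token and $[a_1]$) to $n$ (the digit $[a_n]$ and $\triangleleft$). At pair $i$, apply (R3), (R4) or (R5), as appropriate, with the map $\eta_i$. Do this for the even pairs in one round and for the odd pairs in the next. The digit $a_i$ passes through $\eta_{i-1}a_i$ or $a_i\eta_i^{-1}$, both of which are digits. It ends as

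$$\eta_{i-1}a_i\eta_i^{-1}:\ x\mapsto Au_i+\gamma_{i-1}-b\gamma_i+bx=u'_i+bx.$$

The digits are now plain and the value is $\sigma_jz$. In the last $M$ rounds, move the token back and make it neutral. ∎

**Proof of Lemma 4.** Rules (R1), (R2) and (R3) all involve the token, so a round contains at most one application of them. Divide the derivation into phases at the applications of (R1).

Within a phase, successive applications of (R3) alternate between some $\sigma$ and $\sigma^{-1}$. So a phase changes the value by an element of $\Sigma\cup\{\mathrm{id}\}$. Between applications of (R3) in different phases, the token must travel to the left end, undergo (R1) and return. Such applications are therefore at least $2M$ rounds apart. At most $1+t/(2M)$ phases contain one. ∎

**Proof of Lemma 5.** Take $M=\ell T-1$, so that the derivation of Lemma 3 has $2\ell T$ rounds. Divide it into $2\ell$ *links* of $T$ rounds each. The two middle links are *heavy* and have at most $T+n$ rewrites each. The other links are *light* and have $T$ rewrites each.

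*A random walk.* Form a graph with one vertex for each hub and, for each $(z,j)$, a separate path of $2\ell$ links from $z$ to $\sigma_jz$. Each vertex is labeled by the cell reached at that point of the derivation. There are $H^2(8\ell-3)$ vertices, and degrees are at most 8.

Let $W$ be the transition matrix that crosses each incident light link with probability $1/16$, crosses each incident heavy link with probability $1/(16\ell)$, and otherwise stays put. It is symmetric, and its diagonal entries are at least $1/2$. Hence it is positive semidefinite, and the uniform distribution is stationary.

*Its norm on small sets.* Let $\phi$ be a function on the vertices that vanishes on at least half of the hubs. Write

$$\mathcal E=\langle\phi,(I-W)\phi\rangle=\sum_{z,j}\mathcal E_{z,j},$$

where $\mathcal E_{z,j}$ is the sum of $W(x,x')(\phi(x)-\phi(x'))^2$ over the links $\{x,x'\}$ of path $(z,j)$. Along each path, the reciprocals of the transition probabilities sum to $16(2\ell-2)+32\ell\le64\ell$. By Cauchy–Schwarz, every vertex $x$ of that path satisfies

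$$(\phi(x)-\phi(z))^2\le64\ell\,\mathcal E_{z,j}.$$

Taking $x=\sigma_jz$ and using (5) gives $\sum_z\phi(z)^2\le160\ell\,\mathcal E$. Summing over the first $2\ell$ vertices of every path then gives

$$\|\phi\|^2\le\sum_{z,j}2\ell\big(2\phi(z)^2+128\ell\,\mathcal E_{z,j}\big)\le(2560+256)\,\ell^2\mathcal E.$$

So if a vertex set $U$ contains at most half of the hubs, the principal submatrix $W_U$ satisfies

$$\|W_U\|\le1-\lambda,\qquad\lambda=1/(3000\ell^2).\tag{7}$$

*A random attack.* Independently for $i=1,\dots,m$, draw a uniform vertex $x_i$ and let $x'_i$ be one step of $W$ from it. Let $X$ and $X'$ be the concatenations of the corresponding cells. Following the links in parallel derives $X'$ from $X$ in at most $T$ rounds.

There are $8H^2$ heavy links, so a given step is heavy with probability $1/(\ell(8\ell-3))\le1/\ell^2$. The expected number of rewrites is therefore at most $m(T+n/\ell^2)\le R/2$. By Markov's inequality,

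$$\Pr[X'\in S_X]\ge1/2.\tag{8}$$

*Its overlap.* Fix a text $Z$ such that $P'_{X'}(Z)>0$ for some outcome $X'$. Then $Z$ is a concatenation of cells $Z_1,\dots,Z_m$. Let $U_i$ be the set of vertices whose cell lies in $B_{D+T}(Z_i)$. We have $2M\ge\ell T$, so by Lemma 4 the number of hubs in $U_i$ is at most

$$9^{2+D/(\ell T)}\le81\,b^n\le b^{2n}/2.$$

In every outcome with $P'_{X'}(Z)>0$, both $x_i$ and $x'_i$ belong to $U_i$ for all $i$. By (7), the matrix $\bigotimes_iW_{U_i}$ has norm at most $(1-\lambda)^m$. Therefore

$$\mathbb E\sqrt{P_X(Z)P'_{X'}(Z)}\le(1-\lambda)^m\sqrt{\mathbb E P_X(Z)\;\mathbb E P'_{X'}(Z)}.$$

For all other $Z$ the left side is zero. Summing over $Z$ and using Cauchy–Schwarz gives

$$\mathbb E\sum_Z\min\big(P_X(Z),P'_{X'}(Z)\big)\le Qe^{-\lambda m}.$$

By (8), some outcome with $X'\in S_X$ has overlap at most twice this. ∎

#### A.3.3 Parts (a) and (b)

Let $P_X,P'_X$ be measures as in Lemma 5, and put $\Lambda=\lceil\log(7Q)\rceil$. Suppose that $R\ge72000\Lambda$ and that

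$$\sum_Z\min\big(P_X(Z),P'_{X'}(Z)\big)\ge\frac13\qquad\text{whenever }X'\in S_X.\tag{9}$$

We claim that

$$D\gtrsim k\log v\cdot R^{3/2}T^{1/2}/\Lambda^2.\tag{10}$$

Put $R_1=R/(18000\Lambda)\ge4$ and choose

$$T_1=\min(T,\lfloor R_1/4\rfloor),\qquad\ell=\big\lfloor\sqrt{R_1/T_1}\big\rfloor,\qquad n=2T_1\ell^2,\qquad m=3000\Lambda\ell^2.$$

Then $\ell\ge2$, $n\ge8$ and $2m(T_1+n/\ell^2)=18000\Lambda T_1\ell^2\le R$. Apply Lemma 5 with $T_1\le T$ in place of $T$. Its conclusion would give overlap at most $2Qe^{-\Lambda}\le2/7$, which contradicts (9). Its hypothesis on $D$ must therefore fail:

$$D>\tfrac23T_1^2\ell^3\log b\ge\tfrac1{12}R_1^{3/2}T_1^{1/2}\log b.$$

Since $T\le R$, we have $T_1\gtrsim T/\Lambda$. Together with (6), this proves (10).

**Part (a).** Let $t=\max(1,\lfloor1/(4q)\rfloor)$. Then $t\ge1/(8q)$ and $(2t-1)q\le1/2$.

Consider a derivation with at most $tR$ rewrites in at most $tT$ rounds. Order the rewrites within each round arbitrarily. Cut the derivation after every $R$-th rewrite and after every $T$-th round. This gives at most $2t-1$ consecutive attacks with budget $(R,T)$.

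By the triangle inequality, a $q$-stable family is thus $1/2$-stable for the budget $(tR,tT)$. For that budget, (9) holds with $P=P'=\Pi$ and $Q=1$. If $R/q$ is large enough, (10) applies and gives

$$D\gtrsim k\log v\cdot t^2R^{3/2}T^{1/2}\gtrsim k\log v\cdot R^{3/2}T^{1/2}/q^2.\qquad∎$$

**Part (b).** Let $P_X(Z)$ be the probability that the defense queries $Z$ on input $X$ when the classifier is identically 0. For $Z\in B_D(X)$, let $P'_X(Z)$ be the probability that it queries $Z$ on input $X$ when the classifier is the indicator of $B_D(X)$. Set $P'_X(Z)=0$ for all other $Z$. Both measures have mass at most $Q$, so it suffices to prove (9).

Suppose that (9) fails for some $X'\in S_X$. Define $f(Z)=1$ if $P'_{X'}(Z)>P_X(Z)$, and $f(Z)=0$ otherwise. We compare runs that use the same random coins.

On input $X$, the run with $f$ agrees with the run with the zero classifier unless the latter queries a text where $f=1$. This has probability at most $\sum_{f(Z)=1}P_X(Z)<1/3$. By completeness, the defense with $f$ outputs 0 on $X$ with probability above $1/3$.

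On input $X'$, compare $f$ with the indicator of $B_D(X')$. They differ only at texts of $B_D(X')$ where $f=0$. The runs therefore differ with probability at most $\sum_{f(Z)=0}P'_{X'}(Z)<1/3$. So the defense with $f$ outputs 1 on $X'$ with probability above $1/3$.

Since $X'\in S_X\cap S_{X'}$, soundness gives both $\hat f(X')=0$ and $\hat f(X')=1$, a contradiction. ∎

#### A.3.4 Part (c)

Take $M=1$, $n=2\lfloor R/(400q)\rfloor\ge4$ and $N_0=n^2\log b/30$.

*Most pairs of hubs are far apart.* Consider a derivation from $C(z)$ to $C(z')$ with at most $2N_0$ rewrites. For some $1\le i\le n/2$, at most $4N_0/n$ of them act on the pair $[a_i][a_{i+1}]$. The suffix value $a_{i+1}\circ\cdots\circ a_n(0)$ modulo $b^{n-i}$ changes only at those rewrites, each time by an element of $\Gamma$. The final suffix value and the first $i$ plain digits determine $z'$. For fixed $z$, the number of possible $z'$ is thus at most

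$$\sum_{i\le n/2}b^{2i}\,37^{4N_0/n}\le2b^n\cdot b^{n/2}\le b^{2n}/2.$$

So independent uniform $z,z'$ satisfy $\mathrm{rw}(C(z),C(z'))>2N_0$ with probability at least $1/2$.

*Their noise distributions are close.* Fix any $m$ and consider the texts $X=C(z_1)\cdots C(z_m)$. We may assume that each $\Pi_X$ is supported on texts derivable from $X$, since otherwise the expectation in (c) is infinite for that $X$. Then $\mathrm{rw}(X,Z)$ is a sum over the cells.

Fix all coordinates but one, and call the remaining one $z$. Let $P_z$ be the law of the corresponding cell of $Z\sim\Pi_X$. The derivation of Lemma 3 has four rounds and $n+3$ rewrites, so it splits into at most $4+n/R$ one-round attacks. Hence

$$\mathrm{TV}(P_z,P_{\sigma_jz})\le(4+n/R)\,q\le1/100.$$

For any real function $\phi$ on $\mathbb Z_H^2$, apply (5) to the indicators of its level sets above and below a median $\mu$, and integrate. This gives

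$$\mathbb E|\phi(z)-\phi(z')|\le2\,\mathbb E|\phi(z)-\mu|\le5\sum_{j=1}^4\mathbb E|\phi(z)-\phi(\sigma_jz)|.$$

Taking $\phi(z)=P_z(Y)$ and summing over cells $Y$ yields $\mathbb E\,\mathrm{TV}(P_z,P_{z'})\le1/5$.

*Conclusion.* Let $\tau_z=\Pr_{Y\sim P_z}[\mathrm{rw}(C(z),Y)>N_0]$. If $\mathrm{rw}(C(z),C(z'))>2N_0$, then $\mathrm{TV}(P_z,P_{z'})\ge1-\tau_z-\tau_{z'}$. It follows that $1/5\ge1/2-2\,\mathbb E\tau_z$, so $\mathbb E\tau_z\ge3/20$.

For uniform $z_1,\dots,z_m$, each cell therefore needs at least $3N_0/20=n^2\log b/200$ rewrites in expectation. A cell has $\kappa(n+3)$ words. By (6), some $X$ with $m$ cells satisfies

$$\frac{\mathbb E\,\mathrm{rw}(X,Z)}{|X|}\gtrsim\frac{n\log b}\kappa\gtrsim\frac{R\log v}q.\qquad∎$$

### A.4 Proof of Proposition 2

There is a finitely presented group with an NP-complete word problem (Sapir et al., 2002). Every finitely generated group with word problem in NP embeds in a finitely presented group with a polynomially bounded Dehn function (Birget et al., 2002). So we can fix a finite presentation with an NP-hard word problem and a polynomially bounded Dehn function.

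The vocabulary consists of the generators, their inverses and a marker $\triangleright$. The rules are $x\leftrightarrow xr$. Here $x$ is any letter, and $r$ is either a cancelling pair of generators or a cyclic conjugate of a relator or of its inverse.

If $w$ is nontrivial in the group, then $\triangleright w$ and $\triangleright$ have no common derivable text. If $w$ is trivial, remove the faces of a minimal van Kampen diagram one at a time from the boundary, reducing freely after each removal. This derives $\triangleright$ from $\triangleright w$ with at most $R=\mathrm{poly}(|w|)$ rewrites.

Suppose that the sampler exists. A verifier chooses one of the two texts uniformly, perturbs it with this $R$, and asks a prover which text was chosen. If $w$ is nontrivial, the prover can always answer correctly. If $w$ is trivial, stability limits the success probability to $3/4$. This is a two-message interactive proof for a coNP-hard problem. Hence $\mathrm{coNP}\subseteq\mathrm{AM}$ (Goldwasser and Sipser, 1986), and the polynomial hierarchy collapses (Boppana et al., 1987). ∎

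### A.5 Proof of Proposition 3

**Part (a).** Take $p=1$, $N=\infty$ and $s=2\log(2v)$, so that every word is a block. If the attacker rewrites word $j$ a total of $t_j$ times, then $\sum_jt_j^2\le RT$. By (2) and Lemma 1, the TV distance is at most $e^{1/4}s\sqrt{RT}/D$. This is at most $q$ for the stated $D$.

For depth $v-1$, replace each word by a fixed representative of its connected component in the synonym network. This is the connected-component encoding of Jones, Jia, Raghunathan and Liang (*Robust Encodings*, ACL 2020).

**Part (b).** For the upper bound, take $p=0$, $N=\infty$, $s=2L\log(2v)$ and $D=3s$. For $|X|\le L$ and any one-round attack, Lemma 1 bounds the TV distance by $e^{1/4}s/D\le1/2$.

For the lower bound, apply Lemma 5 with $P=P'=\Pi$ and

$$Q=T=1,\qquad \ell=2,\qquad m=24000,\qquad n=\lfloor L/(\kappa m)\rfloor-3.$$

We have $n\ge8$ when $L/k$ is large enough, and the two texts have at most $L$ words. An overlap of at most $2e^{-2}<1/2$ would contradict stability. Hence $D>\frac23n\log b\gtrsim L\log v$ by (6). ∎
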